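# Linearized Loop Equations and Combinatorics of Colored Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the formulas of Di Francesco and Schaeffer for face-bicolored graphs with prescribed vertex degrees on oriented surfaces: the all-genus recursion for the free energy, and the closed planar generating function. The formula for planar vertex-tricolored triangulations follows by specialization. All results are identities of formal power series, with no bound on the degrees. They are obtained by taking derivatives and finite differences of Tutte's edge-removal equation.

## 1. Introduction

Graphs drawn on a surface obey a quadratic equation, which records what happens when an edge is removed. It goes back to Tutte [1] and to Walsh and Lehman [2], and is known in physics as the loop equation. It is easy to write down, but it couples infinitely many unknown series, and its solution usually calls for another tool.

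Di Francesco [3] used integrals over rectangular matrices to count face-bicolored graphs, with a separate weight for each face color and each vertex degree. His main result, in Sect. 4 of [3], has two parts. The all-genus free energy satisfies a recursion of Toda type, derived there from orthogonal polynomials. The planar generating function is explicit in terms of two tree-like series $U_1,U_2$. This is derived by a saddle-point calculation, under the hypothesis that the resolvent has a single cut.

There are two established rigorous routes to planar formulas of this kind. The first is the quadratic method, used by Bender and Canfield [4] when the two colors have equal weight. One bounds the degrees, obtains the one-cut form from Brown's theorem [5] or from an analysis of the roots of a discriminant [6], and then solves for the endpoints of the cut. The second route is bijective. Schaeffer [7] found the equations for $U_1,U_2$ by means of trees, before [3]. Mobiles [8] and slices [9,10] came later.

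In arbitrary genus, the Toda equation and its relatives are usually obtained from an eigenvalue integral and its Hankel determinant [3,11], or from characters and the infinite wedge [12,13]. Kazarian and Zograf [14] start from the loop equation and reach the KP hierarchy through the action of $\widehat{\mathfrak{gl}}(\infty)$ on the Sato Grassmannian. Yang and Zhou [15] build on the KP description to obtain the Toda hierarchy.

We show here that the loop equation suffices for both parts. Its derivatives with respect to the weights are *linear* equations, all governed by the same operator, and comparing their solutions gives the answer. In the planar case, the derivative with respect to the face weights exhibits the one-cut factorization directly. The equations for $U_1$, for $U_2$ and for the generating function are then the three partial derivatives of one elementary identity. In arbitrary genus, a shift of the face weights by $\pm1$ replaces the derivative.

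Several ingredients have precedents. Completing the square is the first step of the quadratic method. The simple form of the derivatives of the resolvent is well known, and is usually deduced *from* the one-cut form by a degree argument like the one used below; see [16] and Sect. 2.4 of [17]. The closest work is that of Budd, who uses the linear equation for pointed maps in [18]. As we recall, his lectures [19] also obtain their generating function through the Wiener–Hopf factorization of a random walk, and our factorization is a formal one of that type. The formulas proved below are all known. What we believe to be new is the way they are extracted from the loop equation.

Sect. 2 sets up the generating functions and proves the loop equation. Sect. 3 states and proves the two parts of the main result. Its subsections are independent, so the planar proof can be read directly after the statements. Sect. 4 treats tricolored triangulations, and Sect. 5 compares the proofs with earlier ones. A binomial expansion is checked in Appendix A.

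## 2. Loop equation combinatorics

### 2.1. Generating functions

Our graphs are fatgraphs, that is, graphs cellularly embedded in closed oriented surfaces. Loops and multiple edges are allowed, and isolated vertices are not. The faces carry colors 1 and 2, and the two sides of each edge have different colors. We give a weight $t$ to each edge, $g_k$ to each $2k$-valent vertex, and $a$ or $b$ to each face of color 1 or 2.

The dual of such a graph is vertex-bicolored, with a weight $g_k$ per face of degree $2k$. Label its edges $1,\dots,d$. The cyclic orders of the edges around the vertices of the two colors then form an arbitrary pair of permutations $\alpha,\beta$, and the faces of degree $2k$ correspond to the $k$-cycles of $\alpha\beta$. The generating function of all graphs, connected or not, is therefore

$$
Z(a,b)=\sum_{d\ge0}\frac{t^d}{d!}\sum_{\alpha,\beta\in S_d}a^{c(\alpha)}\,b^{c(\beta)}\,g_{\alpha\beta}. \tag{2.1}
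$$

Here $c$ counts cycles, and $g_\gamma$ has one factor $g_k$ for each $k$-cycle of $\gamma$. The free energy $F=\log Z$ counts connected graphs, each divided by the order of its automorphism group.

By Euler's formula, the substitution

$$
a=Nx_1,\qquad b=Nx_2,\qquad g_k\to Ng_k,\qquad t\to t/N \tag{2.2}
$$

turns $F$ into $\sum_hN^{2-2h}F_h$, where $F_h$ counts connected graphs of genus $h$ with a weight $x_i$ per face of color $i$. It also turns (2.1) into the Wick expansion of the normalized $a\times b$ matrix integral of [3], although we shall not use that integral. Planar graphs with a marked edge are counted by

$$
E(t)=t\,\partial_tF_0 .
$$

### 2.2. Removing an edge

Put $D_k=k\,\partial/\partial g_k$ for $k\ge1$, and $D_0=0$. We work with the dual graphs, and orient each edge from color 1 to color 2. A face of degree $2k$ lies to the left of exactly $k$ edges and has $k$ corners of each color. Thus $D_k$ strips such a face of its weight and marks one of these edges, or equally well one corner of a prescribed color.

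Consider a graph counted by $D_{k+1}Z$, with $k\ge0$. Delete its marked edge, together with any vertex that becomes isolated. There are four cases.

1. The edge is a whole component. Then $k=0$, and the contribution is $abZ$.
2. Exactly one end of the edge is a leaf. The other end leaves a marked corner in a face of degree $2k$, which gives $(a+b)D_kZ$.
3. Neither end is a leaf, and both sides of the edge lie on the marked face. This face splits into two, of degrees $2i$ and $2j$ with $i+j=k$. The first has a marked corner of color 1 and the second one of color 2, which gives $D_iD_jZ$.
4. The right side of the edge lies on another face, of degree $2j$. The two faces merge into one of degree $2(k+j)$. We mark the corner of color 1 where the edge was attached; the other corner is then determined by $k$. This gives $g_jD_{k+j}Z$.

In each case the marks allow the edge to be restored in exactly one way. Hence

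$$
\frac1tD_{k+1}Z=\Big(ab\,\delta_{k,0}+(a+b)D_k+\sum_{i+j=k}D_iD_j+\sum_{j\ge1}g_jD_{k+j}\Big)Z. \tag{2.3}
$$

This argument is classical, and (2.3) appears in this form as Theorem 2 of [14].

We collect these equations with a variable $z$. Let $K$ be the ring of polynomials over $\mathbb Q$ in the face weights and the $g_k$. All calculations take place in the integral domain $K((z))((t))$, so each coefficient of a power of $t$ has finitely many negative powers of $z$. We call a series **regular** if it has no negative power of $z$. Regular series form a ring, in which we may set $z=0$. We write

$$
X\equiv X'\quad\text{if }X-X'\text{ contains only strictly positive powers of }z.
$$

This relation is preserved by multiplication by a regular series, and by differentiation in any variable other than $z$. The symbol $O(z^{j})$ denotes a series containing no power of $z$ higher than $z^j$.

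Define

$$
\nabla=\sum_{k\ge1}z^{-k}D_k,\qquad v=\frac zt-\sum_{k\ge1}g_kz^k,\qquad w=\nabla F.
$$

The derivation $\nabla$ will only be applied to series whose coefficients in $t$ are Laurent polynomials in $z$, and it preserves this property. The equations (2.3) now read

$$
(a+\nabla)(b+\nabla)Z-v\,\nabla Z\equiv0. \tag{2.4}
$$

Dividing by $Z$, we get

$$
(a+w)(b+w)+\nabla w-vw\equiv0. \tag{2.5}
$$

For planar graphs put $W=\nabla F_0=\sum_{k\ge1}W_kz^{-k}$, and note that $W_k$ is divisible by $t^k$. Under (2.2), $v$ becomes $Nv$, $\nabla$ becomes $\nabla/N$, and $w$ becomes $NW+O(1/N)$. The coefficient of $N^2$ in (2.5) is therefore

$$
(x_1+W)(x_2+W)-vW\equiv0. \tag{2.6}
$$

## 3. Face-bicolored graphs with prescribed degrees

We prove the following two statements. In both, the face weights and all the $g_k$, $k\ge1$, are independent indeterminates.

**Theorem 1 (all genera).** *As formal power series in $t$,*

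$$
F(a+1,b+1)+F(a-1,b-1)-2F(a,b)=\log\Big(1+\frac{\partial_t\,t^2\partial_tF(a,b)}{ab}\Big), \tag{3.1}
$$

*with the initial conditions*

$$
F(0,b)=0,\qquad e^{F(1,b)}=\sum_{d\ge0}b(b+1)\cdots(b+d-1)\,t^d\,[x^d]\exp\sum_{k\ge1}\frac{g_kx^k}{k}. \tag{3.2}
$$

For the planar statement we use the polynomials of [3],

$$
\varphi_k(U_1,U_2)=\sum_{m=0}^{k-1}\binom km\binom{k-1}mU_1^{k-m}U_2^m,\qquad
\phi_k(U_1,U_2)=\sum_{m=0}^{k-1}\binom k{m+1}\binom kmU_1^{k-m-1}U_2^m.
$$

**Theorem 2 (planar graphs).** *Let $U_1,U_2$ be the unique formal power series in $t$ without constant term such that*

$$
\frac{U_1}t=x_1+\sum_{k\ge1}g_k\varphi_k(U_1,U_2),\qquad
\frac{U_2}t=x_2+\sum_{k\ge1}g_k\varphi_k(U_2,U_1). \tag{3.3}
$$

*Then*

$$
E(t)=\frac{U_1U_2}{t^2}\Big(1-t\sum_{k\ge1}g_k\phi_k(U_1,U_2)\Big)-x_1x_2, \tag{3.4}
$$

$$
\frac{d}{dt}\big(tE(t)\big)=\frac{U_1U_2}{t^2}-x_1x_2. \tag{3.5}
$$

The system (3.3) has a unique such solution because it determines $U_1,U_2$ order by order in $t$.

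### 3.1. All-genus solution

*Linearization.* The linearization of (2.5) in $w$ is the operator

$$
T=\nabla+a+b+2w-v.
$$

The commutator $[D_1,T]$ is multiplication by $J=z+2D_1w$. Applying $D_1$ to (2.5) gives $T(D_1w)\equiv-zw$. Since $Tz\equiv2zw$, we get

$$
TJ\equiv0. \tag{3.6}
$$

For $\epsilon=\pm1$, put

$$
\psi=\psi_\epsilon=\frac{Z(a+\epsilon,b+\epsilon)}{Z(a,b)},\qquad \chi=(\epsilon+\nabla)\psi.
$$

Write (2.4) at $(a+\epsilon,b+\epsilon)$ and divide by $Z(a,b)$. This gives

$$
(a+w+\epsilon+\nabla)\big((b+w)\psi+\chi\big)-v\,(w\psi+\chi-\epsilon\psi)\equiv0.
$$

Subtracting $\psi$ times (2.5), and using $v\psi\equiv0$, we are left with

$$
(T+\epsilon)\chi\equiv0. \tag{3.7}
$$

From (3.6), (3.7) and the Leibniz rule,

$$
(T+\epsilon)(D_1\chi)\equiv-J\chi,\qquad (T+\epsilon)(J\psi)\equiv J\chi,\qquad (T+\epsilon)(z\chi)\equiv0.
$$

Hence $H=D_1\chi+J\psi-\epsilon z\chi$ satisfies $(T+\epsilon)H\equiv0$. The terms in $z^1$ and $z^0$ cancel in $H$, the former because $\epsilon^2=1$, so $H$ has only negative powers of $z$.

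This forces $H=0$. Otherwise, let $t^mH_m$ be its lowest term in $t$. The coefficient of $t^{m-1}$ in $(T+\epsilon)H$ is $-zH_m$. It is nonzero and has no positive power of $z$, a contradiction.

Put $u_k=D_1D_kF$. The coefficient of $z^{-k}$ in $H=0$ reads

$$
P_k\psi_\epsilon=0,\qquad P_k=D_1D_k+2u_k-\epsilon D_{k+1}\qquad(k\ge1). \tag{3.8}
$$

*Compatibility.* Let $R=u_1=D_1^2F$, so that $D_1u_k=D_kR$. Then

$$
[D_1^2,u_k]=(D_1D_kR)+2(D_kR)D_1,\qquad
[D_1D_k,R]=(D_1D_kR)+(D_kR)D_1+(D_1R)D_k.
$$

Consequently

$$
\tfrac12[P_1,P_k]=X_k+\epsilon\,(D_{k+1}R-D_2u_k),\qquad X_k=(D_kR)D_1-(D_1R)D_k.
$$

This operator kills $\psi_\epsilon$. Thus $X_k\psi_+/\psi_+$ and $X_k\psi_-/\psi_-$ are opposite, and the derivation $X_k$ kills $\psi_+\psi_-$. It also kills $R$. The series $\rho=R-ab\,t^2\psi_+\psi_-$ therefore satisfies

$$
(D_1R)\,D_k\rho=(D_kR)\,D_1\rho\qquad(k\ge2). \tag{3.9}
$$

We claim that $\rho=0$. When $g_2=g_3=\cdots=0$, the connected graphs are cycles of bivalent vertices, and $F=-ab\log(1-tg_1)$. In that case

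$$
R=\frac{ab\,t^2}{(1-tg_1)^2},\qquad \psi_+\psi_-=\frac1{(1-tg_1)^2},
$$

so $\rho$ vanishes and $D_1R$ does not. Now grade all series by total degree in $g_2,g_3,\dots$. If $\rho\ne0$, its lowest homogeneous part $\rho_m$ has degree $m\ge1$. The part of degree $m-1$ of (3.9) gives $D_k\rho_m=0$ for every $k\ge2$, which is impossible. Hence

$$
R=ab\,t^2\,\psi_+\psi_-. \tag{3.10}
$$

*Conclusion.* Counting edges gives $\sum_kg_kD_kF=t\partial_tF$. The constant term of (2.5) is therefore $D_1F=abt+t^2\partial_tF$. Using this twice,

$$
R=t^2\partial_tD_1F=t^2\big(ab+\partial_t\,t^2\partial_tF\big),
$$

and (3.10) becomes (3.1).

For the initial conditions we return to (2.1). If $a=0$, only $d=0$ contributes. If $a=1$, we sum independently over $\beta$ and $\gamma=\alpha\beta$, using the standard cycle counts

$$
\sum_{\beta\in S_d}b^{c(\beta)}=b(b+1)\cdots(b+d-1),\qquad
\frac1{d!}\sum_{\gamma\in S_d}g_\gamma=[x^d]\exp\sum_{k\ge1}\frac{g_kx^k}k.
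$$

This gives (3.2) and proves Theorem 1. ∎

To recover the notation of [3], let $\nu=N_2-N_1\ge0$, and let $f_n$ be $N^{-2}F(n,n+\nu)$ with $t\to t/N$ and $g_k\to Ng_k$. For $n\ge1$, (3.1) becomes

$$
f_{n+1}+f_{n-1}-2f_n=\frac1{N^2}\log\Big(1+\frac{N^2\,\partial_t\,t^2\partial_tf_n}{n(n+\nu)}\Big).
$$

By Euler's Gamma integral, applied term by term, (3.2) becomes

$$
f_0=0,\qquad f_1=\frac1{N^2}\log\frac{\int_0^\infty x^\nu e^{-Nx/t}\,e^{N\sum_kg_kx^k/k}\,dx}{\int_0^\infty x^\nu e^{-Nx/t}\,dx}.
$$

These are the equations of Sect. 4.1 of [3]. The intermediate equations (3.8) are a form of the nonlinear Schrödinger hierarchy, which is known to occur in one-matrix models [20]. We used no property of that hierarchy.

### 3.2. Planar limit

We *define*

$$
U_1=\partial_{x_2}W_1,\qquad U_2=\partial_{x_1}W_1,\qquad S=U_1+U_2.
$$

These series have no constant term in $t$, and we shall see that they satisfy (3.3).

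*Linearization.* Put $Y=v-x_1-x_2-2W$. Completing the square in (2.6) gives

$$
Y^2\equiv(x_1-x_2)^2. \tag{3.11}
$$

Consider the three derivatives

$$
\begin{aligned}
A&=-\tfrac12(\partial_{x_1}+\partial_{x_2})Y=1+(\partial_{x_1}+\partial_{x_2})W=1+S/z+O(z^{-2}),\\
B&=\tfrac12(\partial_{x_1}-\partial_{x_2})Y=(\partial_{x_2}-\partial_{x_1})W=(U_1-U_2)/z+O(z^{-2}),\\
C&=-t^2\partial_tY=z+2t^2\partial_tW=z+O(z^{-1}).
\end{aligned}
$$

Differentiating (3.11), we get

$$
YA\equiv0,\qquad YB\equiv x_1-x_2,\qquad YC\equiv0. \tag{3.12}
$$

*The single cut.* The first of these relations says that $Q=tYA/z$ is regular. Both $A$ and $Q$ are of the form $1+O(t)$, so they are inverted by geometric series, and $1/Q$ is regular too. We thus have two expressions for the same series:

$$
\sigma=\frac zA=\frac{tY}Q. \tag{3.13}
$$

The first expression gives $\sigma=z-S+O(z^{-1})$, and hence

$$
\sigma^2=z^2-2Sz+O(z^0),\qquad \sigma B=U_1-U_2+O(z^{-1}),\qquad \sigma C=z^2-Sz+O(z^0).
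$$

The second expression, with (3.11) and (3.12), shows that these three series are regular. It also shows that their values at $z=0$ are $\kappa^2$, $\kappa$ and $0$, where $\kappa=t(x_1-x_2)/Q|_{z=0}$. Therefore $\kappa=U_1-U_2$, and

$$
\sigma^2=z^2-2Sz+(U_1-U_2)^2,\qquad A=\frac z\sigma,\qquad B=\frac{U_1-U_2}\sigma,\qquad C=\frac{z(z-S)}\sigma. \tag{3.14}
$$

Taking the coefficient of $z^{-k}$, $k\ge1$, in $A+B$, $A-B$ and $C$ is now a binomial expansion, written out in Appendix A. The result is

$$
\partial_{x_2}W_k=\varphi_k(U_1,U_2),\qquad
\partial_{x_1}W_k=\varphi_k(U_2,U_1),\qquad
t^2\partial_tW_k=U_1U_2\,\phi_k(U_1,U_2). \tag{3.15}
$$

*Conclusion.* The constant term of (2.6) is

$$
\frac{W_1}t=x_1x_2+\sum_{k\ge1}g_kW_k. \tag{3.16}
$$

The sum equals $t\partial_tF_0=E$, so $E=W_1/t-x_1x_2$. We differentiate (3.16) and use (3.15). The derivatives in $x_2$ and $x_1$ are the two equations (3.3). The derivative $t^2\partial_t$ is

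$$
\frac{U_1U_2}t-W_1=U_1U_2\sum_{k\ge1}g_k\phi_k(U_1,U_2),
$$

since $\phi_1=1$, and this is (3.4). Finally, (3.5) is the last equation of (3.15) at $k=1$. Theorem 2 is proved. ∎

The one-cut hypothesis of [3] has been proved along the way. The resolvent of that paper is $(x_1+W)/z$, and by (3.13) it equals

$$
\frac{v+x_1-x_2-Q\sigma/t}{2z},\qquad \sigma=\sqrt{z^2-2(U_1+U_2)z+(U_1-U_2)^2}.
$$

Being regular, $Q$ is the part of $tvA/z$ with nonnegative powers of $z$. It is a polynomial of degree at most $M-1$ if $g_k=0$ for $k>M\ge1$.

As a check, take $g_k=\delta_{k,2}$. Then $U_1=tx_1+t^3x_1(x_1+2x_2)+\cdots$, and (3.4) gives $E=t^2x_1x_2(x_1+x_2)+\cdots$. These are the two colorings of the figure-eight graph.

## 4. More colors: vertex-tricolored triangulations

In each face of a dual graph, place a vertex of color 3 and join it to all the corners. This gives a triangulation in which each triangle has one vertex of each color. Deleting the vertices of color 3 reverses the construction. Vertex-tricolored triangulations, with a weight $t$ per edge of type (12), are therefore counted by taking all the $g_k$ equal.

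### 4.1. All-genus solution

Give the three colors weights $a,b,c$, so that $g_k=c$. The recursion (3.1) is unchanged. The exponential in (3.2) becomes $(1-x)^{-c}$, so

$$
e^{F(1,b)}=\sum_{d\ge0}\binom{b+d-1}d\binom{c+d-1}d\,d!\,t^d.
$$

With $b=\nu+1$, $c=N_3$ and $t\to t/N$, this is the initial condition of Sect. 5.2 of [3].

### 4.2. Planar limit

Take $g_k=x_3$. We use the change of variables of [3], which defines series $V_i$ without constant term by

$$
U_1=V_1(1-V_2),\qquad U_2=V_2(1-V_1),\qquad tx_3=V_3(1-V_1-V_2).
$$

At each order in $t$, the series in (3.14) are Laurent polynomials in $z$, so we may set $z=1$. There $\sigma=1-V_1-V_2$, and (3.14) and (3.15) give

$$
\sum_{k\ge1}\varphi_k(U_1,U_2)=\frac{A+B-1}2=\frac{V_1}\sigma,\qquad
U_1U_2\sum_{k\ge1}\phi_k(U_1,U_2)=\frac{C-1}2=\frac{V_1V_2}\sigma.
$$

The equations (3.3), together with the definition of $V_3$, become

$$
tx_1=V_1(1-V_2-V_3),\qquad tx_2=V_2(1-V_1-V_3),\qquad tx_3=V_3(1-V_1-V_2). \tag{4.1}
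$$

Equation (3.4) becomes

$$
t^2E=V_1V_2\big[(1-V_1)(1-V_2)-V_3-(1-V_2-V_3)(1-V_1-V_3)\big].
$$

Expanding the bracket, we obtain the formula of Di Francesco, Eynard and Guitter [21]:

$$
E(t)=\frac{V_1V_2V_3}{t^2}\,(1-V_1-V_2-V_3). \tag{4.2}
$$

## 5. Concluding remarks

The usual solution of the planar loop equation has three stages. One proves that the discriminant factors, finds the equations for the endpoints of the cut, and then differentiates the solution to obtain formulas such as (3.5). Differentiating first removes most of this work. The factorization is the identity (3.13), which needs only a geometric series. The endpoints come already expressed through derivatives of $W_1$, so their equations are derivatives of (3.16). We need no bound on the degrees, no theorem on square roots or multiple zeros, no uniformizing variable and no elimination of $dU_i/dt$. Compared with the bijective proofs, the only operation on graphs is the removal of one edge. Those proofs do give a combinatorial meaning to the trees, which ours does not.

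In arbitrary genus, the orthogonal polynomial proof is also short once the eigenvalue integral has been established. The proof of Sect. 3.1 needs neither that integral nor a determinant or character formula in its place. It uses the Leibniz rule, one commutator and two lowest-order arguments, and it applies directly to indeterminate $a,b$.

We have not revisited the explicit one-vertex sums in Sect. 3 of [3], nor the statistical models proposed in its Sect. 6.

## Appendix A. Expansion of the square root

We derive (3.15) from (3.14). Since $\sigma^2=(z-S)^2-4U_1U_2$ and $\sigma=z+O(z^0)$, the binomial series gives

$$
\frac1\sigma=\sum_{j\ge0}\binom{2j}j\frac{(U_1U_2)^j}{(z-S)^{2j+1}}=[s^0]\,\frac1{z-S-s-U_1U_2/s},
$$

where everything is expanded in powers of $1/z$. Now $S+s+U_1U_2/s=(s+U_1)(1+U_2/s)$. Hence $A=z/\sigma=\sum_{k\ge0}A_kz^{-k}$, with

$$
A_k=[s^0]\,(s+U_1)^k(1+U_2/s)^k=\sum_{m=0}^k\binom km^2U_1^{k-m}U_2^m.
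$$

For $k\ge1$ put $p=\binom{k-1}m$ and $q=\binom{k-1}{m-1}$, so that $\binom km=p+q$. Comparing coefficients of $U_1^{k-m}U_2^m$, we find

$$
\begin{aligned}
A_k+(U_1-U_2)A_{k-1}&=2\varphi_k(U_1,U_2), &&\text{because }(p+q)^2+p^2-q^2=2p(p+q),\\
A_k-(U_1+U_2)A_{k-1}&=2U_1U_2\,\phi_{k-1}(U_1,U_2), &&\text{because }(p+q)^2-p^2-q^2=2pq,
\end{aligned}
$$

with $\phi_0=0$. By (3.14), the first left-hand side is the coefficient of $z^{-k}$ in $A+B=1+2\partial_{x_2}W$. Exchanging $U_1$ and $U_2$ gives the same coefficient in $A-B=1+2\partial_{x_1}W$. The second left-hand side is the coefficient of $z^{-(k-1)}$ in $C=z+2t^2\partial_tW$. This proves (3.15).

## References

[1] W. T. Tutte, *A census of slicings*, Canad. J. Math. **14** (1962) 708–722; *On the enumeration of planar maps*, Bull. Amer. Math. Soc. **74** (1968) 64–74.

[2] T. R. S. Walsh and A. B. Lehman, *Counting rooted maps by genus I*, J. Combin. Theory B **13** (1972) 192–218.

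[3] P. Di Francesco, *Rectangular matrix models and combinatorics of colored graphs*, arXiv:cond-mat/0208037.

[4] E. A. Bender and E. R. Canfield, *The number of degree-restricted rooted maps on the sphere*, SIAM J. Discrete Math. **7** (1994) 9–15.

[5] W. G. Brown, *On the existence of square roots in certain rings of power series*, Math. Ann. **158** (1965) 82–89.

[6] M. Bousquet-Mélou and A. Jehanne, *Polynomial equations with one catalytic variable, algebraic series, and map enumeration*, arXiv:math/0504018.

[7] G. Schaeffer, *Bijective census and random generation of Eulerian planar maps with prescribed vertex degrees*, Electron. J. Combin. **4** (1997) R20; *Conjugaison d'arbres et cartes combinatoires aléatoires*, thesis, Université Bordeaux I (1998).

[8] J. Bouttier, P. Di Francesco and E. Guitter, *Planar maps as labeled mobiles*, Electron. J. Combin. **11** (2004) R69.

[9] J. Bouttier and E. Guitter, *Planar maps and continued fractions*, arXiv:1007.0419.

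[10] M. Albenque and J. Bouttier, *The slice decomposition of planar hypermaps*, arXiv:2509.06850.

[11] L. Cassia, R. Lodin and M. Zabzine, *Virasoro constraints revisited*, arXiv:2102.05682.

[12] A. Okounkov, *Toda equations for Hurwitz numbers*, arXiv:math/0004128.

[13] B. Louf, *Simple formulas for constellations and bipartite maps with prescribed degrees*, arXiv:1904.05371.

[14] M. Kazarian and P. Zograf, *Virasoro constraints and topological recursion for Grothendieck's dessin counting*, Lett. Math. Phys. **105** (2015) 1057–1084, arXiv:1406.5976.

[15] D. Yang and J. Zhou, *Grothendieck's dessins d'enfants in a web of dualities. III*, arXiv:2204.11074.

[16] B. Eynard, *Counting Surfaces*, Birkhäuser (2016).

[17] T. Budd, *Lessons from the mathematics of two-dimensional Euclidean quantum gravity*, arXiv:2212.03031.

[18] T. Budd, *The peeling process of infinite Boltzmann planar maps*, Electron. J. Combin. **23** (2016) P1.28, arXiv:1506.01590.

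[19] T. Budd, *Peeling of random planar maps*, lectures at the École normale supérieure de Lyon, May 2017.

[20] L. Bonora and C. S. Xiong, *Matrix models without scaling limit*, arXiv:hep-th/9209041.

[21] P. Di Francesco, B. Eynard and E. Guitter, *Coloring random triangulations*, Nucl. Phys. B **516** (1998) 543–587.
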